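# Tight Leading-Order Bounds on the Price of Anarchy in Network Design with Malicious Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janus, Skomra and Dziubiński showed that, under Metcalfe's law, network design makes selfish protection asymptotically efficient even if some nodes are byzantine. How small can the remaining inefficiency be? Consider their game with $n$ nodes, protection cost $c$, and fixed numbers $a$ of attacks and $b$ of byzantine nodes. Under Metcalfe's law, we prove that the price of anarchy is $1+(2\min(a,b)+o(1))\,c/n$ when $c\to\infty$ and $c=o(n)$. Under Reed's law with $c\ge2$, its limit points as $n\to\infty$ are of order $(c\log c)^{\min(a,b)}$. Generalized stars, the networks used so far, obey the same lower bounds with $b$ in place of $\min(a,b)$. Our networks improve on them by exploiting the rationality of the adversary, and this is necessary. If nodes guard against all attacks, and not only optimal ones, then for $2\le a<b$ the quantity $\min(a,b)$ is replaced by $(1-1/a)b+O(\log b)$.

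## 1. Introduction

A user who pays for protection against a contagious attack gains little if everyone around her is infected. Selfish users can therefore get stuck in an equilibrium with too little protection. A designer can remove such equilibria by choosing the network well [CDG14, CDG17], even when some nodes secretly work for the attacker [JSD18]. We determine, to leading order, what this remedy must cost.

### The motivation

The main result of [JSD18] (Theorem 9) concerns networks in which a component of $x$ nodes has value $f(x)$. It says that the price of anarchy tends to $1$ if all parameters other than $n$ are fixed and $f(n)/f(n-t)\to1$ for every $t$. This covers Metcalfe's law, $f(x)=x^2$, but not Reed's law, $f(x)=2^x-1$. No lower bound is given.

The proof uses a generalized star, that is, a clique with leaves spread evenly over its nodes. Let $\tau$ be the smallest component size at which protection pays for itself. Each clique node needs about $\tau$ leaves as a reason to protect, and these leaves are lost if the node is byzantine. Thus each of the $b$ byzantine nodes destroys about $\tau$ nodes. We ask whether some other network avoids this loss.

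### Contribution

Let the adversary attack $a$ nodes, and put $m=\min(a,b)$. Throughout, $c>f(1)$, and $n/\tau$ is at least a certain polynomial in $a$ and $b$.

First, every network has an equilibrium in which, in the worst case, $m\tau$ nodes can be destroyed or cut off from the largest component. For generalized stars this number is $b\tau$ (Proposition 2).

Second, we construct a network that matches the leading term $m\tau$ in every equilibrium, pure or mixed (Proposition 4). The main difficulty is the case $2\le a<b$. There we use small unprotected sets, called baits, to draw the adversary away from nodes that he could isolate.

Together these results give the leading-order price of anarchy for $f(x)=x^\alpha$ with $\alpha\ge2$, and for Reed's law (Theorem 6). In particular, byzantine nodes in excess of the number of attacks do not affect the leading coefficient for power laws, or the exponent for Reed's law.

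Third, we consider nodes that do not trust the adversary to attack optimally. For $2\le a<b$, the coefficient $m$ then rises to $(1-1/a)b+O(\log b)$, and we prove both bounds (Theorem 8).

### Related work

Selfish inoculation on a fixed network was studied in [ACY06], and malicious players were added to that game in [MSW06]. Cerdeiro, Dziubiński and Goyal [CDG14, CDG17] introduced the designer. In a model without byzantine nodes, they remove underprotection by a cascade of incentives, in which one node's protection makes protection worthwhile for others. Our construction builds on that idea.

The closest work is [JSD18]. We take from it the model, the use of leaves as an incentive, and the observation that a pessimistic unprotected node expects to be infected. Our Lemma 9 extends that observation beyond stars. We know of no earlier lower bound on the price of anarchy in this game.

Sacrificing nodes to steer an attacker is also a known idea. It is used against overprotection in [CDG17], and sacrificial strategies are discussed in [WFOT19]. Here it serves to complete a cascade. The cluster-merging argument in Appendix B is in the spirit of the Aizenman–Lebowitz argument for bootstrap percolation [AL88].

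Section 2 recalls the game and Section 3 presents the bounds. Section 4 treats distrustful nodes, and Section 5 concludes. The longer proofs are in the appendices.

## 2. The model

We use the game of [JSD18], writing $a$ and $b$ for its parameters $n_A,n_B\ge1$. The players are a designer, an adversary, and a set $V$ of $n$ nodes.

1. A set $B$ of $b$ *byzantine* nodes is determined. The other nodes are *genuine*. The adversary knows $B$, each node knows only its own type, and the designer knows no types.
2. The designer chooses a graph $G$ on $V$.
3. The nodes simultaneously decide whether to protect. We write $\Delta$ for the set of nodes that protect when genuine. Only the nodes of $\Delta\setminus B$ are immune. The components of $G-(\Delta\setminus B)$ are called *cells*.
4. The adversary sees the decisions and attacks $a$ nodes. Every cell containing an attacked node is *infected* and deleted. What remains is the *residual network*.

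The value $\Phi$ of a network is the sum of $f(|C|)$ over its components $C$. The function $f\colon\mathbb R_{\ge0}\to\mathbb R$ is increasing and strictly convex, with $f(0)=0$ and $f(3x)\ge2f(2x)$ for $x\ge1$. One further inequality is assumed in [JSD18], but we do not need it. Put $g(x)=f(x)/x$.

The adversary and the byzantine nodes minimize the value of the residual network. The designer receives this value, less $c$ for every node that protects. A genuine node receives $g(x)$ if it survives in a component of size $x$, and $0$ if it is infected. It pays $c$ if it protects.

The designer and the genuine nodes are pessimistic. They evaluate a pure strategy profile at the worst set $B$ consistent with their information, and take expectations over mixed strategies. Equilibria are subgame perfect and may be mixed. The subgame that follows the choice of $G$ is $\Gamma(G)$.

Let $W(n,c)$ be the designer's lowest equilibrium payoff. Let $U_\star(n,c)$ be his optimal payoff when he also chooses who protects. The *price of anarchy* is
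$$\mathrm{PoA}(n,c)=U_\star(n,c)/W(n,c).$$

| Symbol | Meaning |
|---|---|
| $a$, $b$ | numbers of attacked and of byzantine nodes |
| $m$ | $\min(a,b)$ |
| $\tau$ | least positive integer with $g(\tau)>c$ |
| $\sigma$ | a positive integer parameter of our constructions |

### 2.1. Remarks on the model

By strict convexity, $g$ is strictly increasing and $f$ is superadditive. Hence deleting nodes strictly lowers $\Phi$. The growth assumption gives $g(3x/2)\ge\frac43g(x)$ for $x\ge2$. Applying this three times yields
$$g(4x)>2g(x)\qquad(x\ge2).\tag{1}$$
In particular, $\tau$ is finite. We always assume $c>f(1)$, so $\tau\ge2$. An unprotected genuine node gets at least $0$. A protected one gets a positive payoff exactly when its residual component has at least $\tau$ nodes.

The decision of a byzantine node does not change the cells, so such a node is indifferent. As in [JSD18, Proposition 6], we can obtain an equilibrium of $\Gamma(G)$ by fixing an optimal pure strategy of the adversary and taking a Nash equilibrium among the genuine types. In these equilibria we let the byzantine types stay unprotected.

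If every subgame has an equilibrium paying the designer at most $x$, then $W\le x$. If all equilibria of one subgame pay him at least $x$, then $W\ge x$.

## 3. The analysis

We first record a simple estimate for centralized defense. We then bound $W$ from both sides and deduce the main result, Theorem 6.

### 3.1. Centralized defense

**Lemma 1.** *If $n\ge b\sigma+a$, then $f(n-b\sigma-a)-c\lceil n/\sigma\rceil\le U_\star(n,c)\le f(n)$.*

*Proof.* The upper bound follows from superadditivity. For the lower bound, take a generalized star with a protected clique of $\lceil n/\sigma\rceil$ nodes. Each byzantine clique node accounts for at most $\sigma$ lost nodes, and at most $a$ other leaves are infected. The remaining nodes stay connected. ∎

### 3.2. Decentralized defense

Our first proposition limits what any network can achieve.

**Proposition 2.** *Let $G$ be any network and $k=m\tau$, or let $G$ be a generalized star and $k=b\tau$. If $n\ge4(a+1)k$, then $\Gamma(G)$ has an equilibrium that pays the designer at most $f(n-k)+f(k)$.*

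We need some terminology and a structural lemma. Let $k=j\tau$ for a positive integer $j$, and let $n\ge8k$. Given $\Delta$, call $X\subseteq V$ a *breach* if

- $X$ is a union of at most $a$ connected sets,
- $|X\cap\Delta|\le b$, and
- every component of $G-X$ has at most $n-k$ nodes.

If $B\supseteq X\cap\Delta$, the adversary can infect all of $X$. The residual component sizes are then weakly majorized by $(n-k,k)$. By convexity, a breach therefore limits the designer's pessimistic payoff to $f(n-k)+f(k)$.

Call $G$ *solid* if, for every node $v$, the graph $G-v$ has a component $L_v$ with more than $n-k$ nodes. If $G$ is not solid, then some single node is a breach for every $\Delta$.

If $G$ is solid, all the sets $L_v$ lie in one component $H$. For $v\in H$ put $P_v=H\setminus L_v$. Call $v\in H$ a *root* if it lies in no $P_u$ with $u\ne v$, and let $K$ be the set of roots. A root $v$ is *heavy* if $|P_v|\ge\tau$, and *light* otherwise.

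**Lemma 3.** *Let $G$ be solid.*

1. *The sets $P_v$, $v\in K$, partition $H$. Each is connected and has fewer than $k$ nodes, and only its root has neighbors outside it.*
2. *The graphs $G[K]$ and $G[K\setminus\{v\}]$, for $v\in K$, are connected.*
3. *If $X=K$, or if $X$ contains $j$ heavy roots, then every component of $G-X$ has at most $n-k$ nodes.*

*Proof.* The properties of a single $P_v$ follow from its definition. Let $u\ne v$ be nodes of $H$.

If $u\in P_v$, then $L_v\cup\{v\}$ is connected, avoids $u$, and has more than $n/2$ nodes. It thus lies in $L_u$, so $P_u\subseteq P_v\setminus\{v\}$. If $u\notin P_v$ and $v\notin P_u$, then $P_u$ is connected, avoids $v$, and meets $L_v$. It is thus disjoint from $P_v$. Hence the maximal sets $P_v$ partition $H$, and they are exactly the sets of the roots.

A simple path between two roots cannot visit $P_w\setminus\{w\}$ for a root $w$, since it would use $w$ twice. So it stays in $K$. Any two roots are connected in $H$, and any two roots other than $v$ are connected in $L_v$. This proves (2).

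For $X=K$, claim (3) follows from (1) and $|V\setminus H|<k$. Otherwise, a component with more than $n-k$ nodes would lie in $L_v$ for each of the $j$ heavy roots $v$. It would then miss at least $j\tau=k$ nodes, a contradiction. ∎

*Proof of Proposition 2.* We may assume that $G$ is solid. Suppose first that there are more than $b$ heavy roots. When $k=m\tau$, any $m$ of them form a breach for every $\Delta$. In a generalized star the heavy roots belong to the clique, so when $k=b\tau$, any $b$ of them form a breach. In both cases every equilibrium satisfies the bound.

Now suppose that there are at most $b$ heavy roots. Fix an optimal strategy of the adversary, keep the light roots unprotected, and let the other nodes play a Nash equilibrium of the resulting finite game. Then $K$ is a breach for every realized $\Delta$. It remains to show that no light root $v$ gains by protecting.

Suppose that $v$ protects, and choose $B\not\ni v$ containing all heavy roots. By Lemma 3, $K\setminus\{v\}$ lies in one cell. An attack on this cell leaves only components of fewer than $k$ nodes, of total value at most $ng(k)$.

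An attack that misses this cell infects no root and touches at most $a$ of the sets $P_w$. It leaves a component with at least $n-(a+1)k\ge3n/4$ nodes. By (1), this component has value greater than $\frac{3n}4\cdot2g(k)>ng(k)$.

So every optimal attack infects $K\setminus\{v\}$ and confines $v$ to $P_v$. The pessimistic payoff of $v$ is then at most $g(\tau-1)-c\le0$. ∎

The next proposition shows that the loss $m\tau$ can be attained.

**Proposition 4.** *There is a number $\kappa$, polynomial in $a$ and $b$ and independent of $f$ and $c$, with the following property. For every $\sigma\ge1$ and $n\ge\kappa\tau+b\sigma$, there is a connected network $G$ such that every equilibrium of $\Gamma(G)$ pays the designer at least*
$$f(n-m\tau-b\sigma-3ab)-c\,(\kappa\tau+n/\sigma).$$

For $a\ge b$, a star with unevenly spread leaves suffices. For $a<b$ we use the following network. A *layer* is a clique of at least $b+1$ nodes. To *join* two sets is to add all links between them.

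**Definition 5 (Globe).** Let $a<b$, $\ell=\lceil b/2\rceil$ and $D=\tau+3b$. All layers initially have $b+1$ nodes.

- The *north pole* is a layer at level $0$. Its nodes are the *anchors*.
- There are $a$ *thick meridians*. Each consists of layers at levels $1,\dots,b$. Consecutive layers are joined, and the first is joined to the north pole. One node at level $\ell$ is the *gate*. It is joined to a *bait*, which is a star on $D$ new nodes.
- Each anchor has $a+b+1$ *thin meridians*. Each begins with a path having one node at each level $1,\dots,\ell$, the first of which is linked to the anchor. The last node is the *seed* and has $\tau+a-1$ leaves. The other $\ell-1$ nodes form the *spoke*. The meridian continues with consecutively joined layers at levels $\ell+1,\dots,b$, the first of which is joined to the seed.
- If $b$ is even, all layers at level $b$ are identified. If $b$ is odd, they are pairwise joined.
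- The remaining nodes are split into as few stars of at most $\sigma$ nodes as possible. Their centers, the *hubs*, become members of the layer of the first gate.

```
level     0         1   ...  l-1       l        l+1  ...   b

thick  [north] === [ ] ===== [ ] === [gate] === [ ] ===== [ ]
                                       |
                                      bait

thin    anchor ---  o  -----  o  ---  seed  === [ ] ===== [ ]
                                       |
                                     leaves
```
*Figure 1. The two kinds of meridian. Brackets denote layers and double lines denote joins.*

The globe works as follows. Seeds protect for the sake of their leaves. Each anchor has so many spokes that one of them always survives, so anchors protect too. Protection then spreads from layer to layer.

The spokes are the difficulty. If they stayed unprotected, one infection could reach many byzantine seeds. But a spoke node has only two neighbors, so two attacks can isolate it. The baits ensure that the adversary never wants to do this.

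The distances must meet two opposing requirements. Seeds and gates are at distance at least $b$ from one another, so in equilibrium one attack cannot destroy two of them. Yet each node that should protect is within distance $b+1$ of the adversary's targets, so it fears a chain of $b$ byzantine nodes. The full proof is in Appendix A.

We can now state the main result.

**Theorem 6.** *Fix $a,b\ge1$ and let $m=\min(a,b)$.*

1. *Let $f(x)=x^\alpha$ with $\alpha\ge2$. There is $C=C(a,b,\alpha)$ such that, for all $c>1$ and $n\ge C\tau$,*
$$\Bigl|\mathrm{PoA}(n,c)-1-\frac{\alpha m\tau}{n}\Bigr|\le C\Bigl(\frac{\sqrt\tau}{n}+\frac{\tau^2}{n^2}\Bigr).$$
2. *Let $f(x)=2^x-1$. For every $c>1$,*
$$2^{m\tau-a-b}\le\liminf_{n\to\infty}\mathrm{PoA}(n,c)\le\limsup_{n\to\infty}\mathrm{PoA}(n,c)\le2^{m\tau+3ab+b}.$$

*Proof.* For the first claim, take $\sigma=\lceil\sqrt\tau\rceil$ and put $\varepsilon=\sqrt\tau/n+\tau^2/n^2$. Since $c<\tau^{\alpha-1}$, we have $c/n^{\alpha-1}\le\tau/n$. The protection costs in Lemma 1 and Proposition 4 are therefore $O(\varepsilon n^\alpha)$, and so is $f(m\tau)$. Lemma 1 and Propositions 2 and 4 now give
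$$U_\star/n^\alpha=1+O(\varepsilon),\qquad W/n^\alpha=1-\alpha m\tau/n+O(\varepsilon).$$
For $C$ large enough the second quantity is at least $1/2$, and the claim follows by division.

For the second claim, apply the same three results with $\sigma=1$, divide by $2^n$, and let $n\to\infty$. ∎

**Remark 7.** Under Metcalfe's law $\tau=\lfloor c\rfloor+1$. Under Reed's law $2^\tau=\Theta(c\log c)$ for $c\ge2$. This gives the formulas in the abstract, with implied constants depending on $a$ and $b$. For a designer restricted to generalized stars, Proposition 2 gives the same lower bounds with $b$ in place of $m$.

## 4. Extensions of the model

Baits work because the nodes expect an optimal attack. Call the genuine nodes *cautious* if they evaluate a pure profile at the worst combination of a byzantine set and an attack, optimal or not. The other payoffs are unchanged. Let $W'(n,c)$ be the designer's lowest equilibrium payoff in this game.

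**Theorem 8.** *Let $2\le a<b$ and put*
$$j^-=\bigl\lceil(1-\tfrac1a)(b-\log_2(2b))\bigr\rceil,\qquad j^+=\bigl\lfloor(1-\tfrac1a)b\bigr\rfloor+1.$$
*There is a number $\kappa'$, polynomial in $a$ and $b$, such that for all $\sigma\ge1$ and $n\ge\kappa'\tau+b\sigma$,*
$$f(n-j^+\tau-b\sigma-3ab)-c\,(\kappa'\tau+n/\sigma)\le W'(n,c)\le f(n-j^-\tau)+f(j^-\tau).$$

The proof is in Appendix B. By the calculation above, Theorem 6 holds for cautious nodes with $j^-$ replacing $m$ in the lower bounds and $j^+$ replacing $m$ in the upper bounds.

For example, take two attacks and large $b$. The best coefficient is $2$ in the original game and about $b/2$ with cautious nodes.

## 5. Conclusions

For fixed $a$ and $b$, $c>f(1)$, and large $n$, the unavoidable loss from decentralized protection is $\min(a,b)\tau$ nodes to leading order. Generalized stars miss this bound by a factor of at least $b/a$ when $a<b$. With two or more attacks and many byzantine nodes, closing that gap requires nodes that rely on the adversary's rationality.

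We have not determined the lower-order terms. Our constructions also need $n/\tau$ to exceed a polynomial in $a$ and $b$, and the best networks for smaller $n$ remain unknown to us.

## Appendix A. Proof of Proposition 4

We begin with two lemmas on optimal attacks and one on the geometry of the globe.

**Lemma 9.** *Let $G$ be connected, $n>b$, and $v\notin\Delta$. Suppose that some attack that would be optimal without byzantine nodes infects a node within distance $b+1$ of $v$. Then there is $B\not\ni v$ for which every optimal attack infects $v$. Hence the pessimistic payoff of $v$ is $0$.*

*Proof.* The case $\Delta=\varnothing$ is trivial. Let $I$ be the given attack, $F$ the set it infects without byzantine nodes, and $\phi$ the value it leaves.

If $v\notin F$, start $B$ with the interior of a shortest path from $v$ to $F$. If $v\in F$, start $B$ with one node of $\Delta$ adjacent to the cell of $v$. Then add new neighbors of $B\cup\{v\}$, one at a time, until $|B|=b$.

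Now $B\cup\{v\}$ lies in one cell. The attack $I$ infects a proper superset of $F$ and leaves a value below $\phi$. An attack that spares $v$ infects no byzantine node. It acts as if there were none, and so leaves at least $\phi$. ∎

**Lemma 10.** *Fix $G$, $\Delta$, $B$ and an attack $I$, and let $M$ be a residual component. Let $Y\subseteq V$ be such that every surviving neighbor of $Y$ outside $Y$ lies in $M$. Let $I'$ be an attack that infects every node outside $Y$ that $I$ infects. Suppose that $T\subseteq M$, that $|T|>|Y|$, and that exactly $t$ nodes of $T$ survive $I'$, all of them isolated. Then replacing $I$ by $I'$ lowers the residual value by at least*
$$(|T|-|Y|)\,g(|M|)-t\,g(1).$$

*Proof.* Let $O$ be the set of survivors of $I$ outside $M\cup Y$. No link connects $O$ to $M\cup Y$. Thus $I$ leaves at least $f(|M|)+\Phi(G[O])$, while $I'$ leaves at most
$$f(|M|+|Y|-|T|)+tf(1)+\Phi(G[O]).$$
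Now use $f(x)\le x\,g(|M|)$ for $0\le x\le|M|$. ∎

In the globe, the *frame* consists of the seeds and all nodes of layers. The *core* consists of the frame and the spokes. An *arm* consists of a spoke, its seed, and the leaves of that seed. It has $\ell+\tau+a-1<D-b$ nodes.

**Lemma 11.** *The globe has the following properties.*

1. *A frame node is within distance $b+1$ of every node. A spoke node is within distance $b+1$ of every node that is not a leaf of a seed.*
2. *A path whose distinct ends are seeds or gates contains at least $b+1$ core nodes. If both ends are gates, it contains at least $b+1$ frame nodes.*
3. *Let $\Delta$ contain the frame, and let $u$ be a spoke node. A cell that avoids $u$ but meets the path from $u$ to its seed consists of nodes of that arm and byzantine nodes at levels greater than $\ell$.*

*Proof.* (1) Take core nodes at levels $p$ and $q$. They are connected through level $0$ by a walk of length at most $p+q+1$, and through level $b$ by one of length at most $2b-p-q+1$. So their distance is at most $b+1$. If one of them is on a thick meridian, the first bound improves to $p+q$, and the distance is at most $b$.

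Bait nodes and leaves of hubs are adjacent to a thick meridian, so it remains to consider leaves of seeds. We show that a seed is within distance $b$ of every frame node. This has just been proved for thick meridians. For anchors the distance is at most $\ell+1\le b$. For frame nodes on thin meridians it is at most $2(b-\ell)+(b\bmod2)=b$.

(2) The path leaves the first meridian through level $0$ or level $b$, and enters the last one through level $0$ or level $b$. Count only its core nodes on these two meridians and in the north pole. There are at least $2\ell+1$ if both passages are at level $0$. There are at least $2(b-\ell)+1+(b\bmod2)=b+1$ if both are at level $b$, and at least $b+2$ otherwise. For two gates, all the counted nodes are frame nodes.

(3) Since the cell avoids $u$, it can leave the arm only through the seed. To get beyond the levels greater than $\ell$, it must then reach level $\ell$ on another meridian. As in (2), this takes $b+1$ frame nodes. They would all have to be byzantine, which is impossible. ∎

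*Proof of Proposition 4.* We eliminate strictly worse actions step by step. Each comparison holds for every pure profile consistent with the earlier steps and every optimal strategy of the adversary. The conclusions therefore hold with probability one in every equilibrium.

**Case I: $a\ge b$.** Take $b+1$ seeds, each with $\tau+a-1$ leaves. Split the remaining nodes into as few stars of at most $\sigma$ nodes as possible. Make the seeds and the centers of these stars, the hubs, into a clique.

Every node is within distance $2$ of every clique node. By Lemma 9, an unprotected clique node gets $0$. A genuine protected seed keeps at least $\tau-1$ leaves, so the seeds protect. Every hub is adjacent to a genuine seed, so the hubs protect too.

Suppose that a leaf protects. Let $B$ consist of $b$ clique nodes, including the neighbor of this leaf. An attack that misses $B$ infects only single leaves. Redirect one of its targets to $B$. Apply Lemma 10 with $|Y|\le1$ and with $T$ consisting of $B$ and its leaves. The adversary gains at least $(|T|-1)(g(|M|)-g(1))>0$.

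So every optimal attack isolates the leaf, which gets $f(1)-c<0$. Hence no leaf protects. After any attack, one component contains all but at most $b(\tau+a)+b\sigma+a\le m\tau+b\sigma+3ab$ nodes.

**Case II: $a<b$.** Take the globe.

*Step 1: the frame protects.* By Lemmas 9 and 11(1), an unprotected frame node gets $0$. It suffices to show that a genuine protected frame node always keeps a component of at least $\tau$ nodes. For seeds this follows as in Case I.

Next, take a genuine protected anchor. Among its $a+b+1$ arms, one contains no byzantine node and no attacked node. Infection could enter this arm only through the anchor or the seed, and both are immune. The whole arm survives, so the anchors protect.

Finally, order the layers, starting from the north pole, so that each later layer is joined to an earlier one. Every node of the later layer has a genuine neighbor in the earlier layer. By induction, this neighbor is protected and keeps a component of at least $\tau$ nodes. So all layers protect.

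From now on, let $M$ be the residual component containing the genuine nodes of the layers. It contains every surviving frame node, and $|M|\ge\tau$.

*Step 2: bait nodes and leaves of hubs do not protect.* Let $Z$ be a bait with gate $w$. Suppose that $B$ consists of $w$, some nodes of $Z$, and possibly one hub adjacent to $w$. Suppose also that no two immune nodes of $Z$ are adjacent. We claim that every optimal attack infects $w$.

Consider an attack that does not. Let $T$ consist of $Z$, $B$, and the leaves of the byzantine hub, if there is one. Every node of $T$ is immune or lies in the cell of $w$, so $T\subseteq M$.

Apart from the cell of $w$, at most $a-1$ cells contain the center of a bait. Every other cell is a single node outside the core or a part of a spoke. We can therefore redirect one target to $w$ while sparing at most one cell, and only a cell of these last two kinds.

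Let $Y$ be the spared single node, the spoke containing the spared cell, or the empty set, as appropriate. Its surviving outside neighbors are frame nodes or a bait center adjacent to an immune gate. They all lie in $M$. After the redirection, every survivor in $T$ is isolated.

We have $|T|\ge D>2b\ge2|Y|$. Also $|M|\ge D\ge8$, so $g(|M|)>2g(1)$ by (1). By Lemma 10 the adversary strictly gains, which proves the claim.

We apply the claim three times. Each time we complete $B$ with other nodes of the same bait.

- If a noncentral bait node protects, put the gate and the center in $B$.
- If the center of a bait protects, put the gate in $B$. The other bait nodes are unprotected by the previous case.
- If a leaf of a hub protects, put that hub and the first gate in $B$.

In each case the protecting node is isolated and gets $f(1)-c<0$.

*Step 3: the spokes protect.* Let $u$ be a spoke node. Without byzantine nodes, an optimal attack cannot infect only leaves of seeds, since redirecting one target to a bait would improve it by Lemma 10. So, by Lemmas 9 and 11(1), $u$ gets $0$ if it does not protect.

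Now let $u$ be protected and genuine, and let $B$ be otherwise arbitrary. Suppose that an optimal attack infects a cell $C$ meeting the path from $u$ to its seed. By Lemma 11(3), $C$ meets no bait. By Lemma 11(2), no cell meets two baits. Since there are $a$ baits, some bait $Z$ is not infected. It is unprotected, so its gate survives and $Z\subseteq M$.

Let $Y$ be the union of $C$ and the arm of $u$. By Lemma 11(3), $|Y|<D$, and all outside neighbors of $Y$ are frame nodes. Redirect the attack on $C$ to $Z$. Lemma 10, with $T=Z$ and $t=0$, shows that the adversary strictly gains. This is a contradiction.

Thus $u$ remains connected to its seed and lies in $M$. Its payoff is positive, so it protects.

*Step 4: the loss.* The whole core now protects. Fix $B$ and any attack. Infected core nodes are byzantine. Together with the leaves of infected hubs, they number at most $b\sigma$.

Assign every other node outside $M$ to an infected cell:

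- an infected node goes to its own cell;
- a surviving leaf goes to the cell of its seed, which must be infected;
- a surviving spoke node goes to an infected cell that meets the path to its seed.

A cell without core nodes is a bait or a single leaf, and receives only its own nodes. Any other cell contains at most one seed or gate, by Lemma 11(2). If it receives a spoke node, then by Lemma 11(3) it meets no bait and no other arm.

So the nodes assigned to one cell lie in one bait, lie in one arm, or form a single leaf. There are at most $D$ of them. Hence
$$|M|\ge n-aD-b\sigma=n-m\tau-b\sigma-3ab.$$

**The cost of protection.** In both cases, let $n_1$ be the number of nodes other than hubs and their leaves. It is at most $\tau$ times a polynomial in $a$ and $b$. Genuine leaves of hubs do not protect, so at most $n_1+(n/\sigma+1)+b$ nodes pay for protection. It suffices to choose $\kappa$ so that $\kappa\tau\ge n_1+b+1$ and $\kappa\ge m+3ab$. ∎

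## Appendix B. Proof of Theorem 8

An unprotected cautious node gets $0$, since it might be attacked directly. A protected one gets a positive payoff exactly when it is *safe*. This means that it keeps a component of at least $\tau$ nodes for every $B$ not containing it and every attack. Safety is preserved when more nodes protect.

**The upper bound on $W'$.** Fix $G$, put $k=j^-\tau$, and let $n\ge8k$. Note that $j^-\ge1$ because $b\ge3$.

Starting from $\Delta=\varnothing$, repeatedly add a node that would be safe if it protected. The final set $\Delta$ is an equilibrium. We will find a breach for it. We may assume that $G$ is solid.

Call a root *costly* if it is heavy or belongs to $\Delta$. The *cost* of a set of roots is its number of costly roots. If $K$ has cost at most $b$, then it is a breach, so assume otherwise.

There is at least one heavy root. If not, consider the first root $v$ added to $\Delta$. At that time, one attack on $K\setminus\{v\}$ would have confined it to $P_v$, so it was not safe.

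For a set $X$ with $h$ heavy roots and $l$ costly light roots, define its *excess* as $e(X)=(a-1)l-h$. We maintain disjoint connected sets of roots, called *clusters*. Initially each heavy root is a cluster. We allow three operations:

- (O1) Merge two adjacent clusters.
- (O2) Add to a cluster an adjacent unclustered root that is not costly.
- (O3) Merge $a$ clusters and an unclustered root adjacent to all of them.

Every cluster obtained in this way has excess at most $-1$. We stop as soon as some collection of at most $a-1$ clusters has total cost at least $b$.

*Claim 1. Until we stop, some operation is available.*

Suppose not. Let $U$ be the set of unclustered roots. It is nonempty, since otherwise $K$ would be a single cluster of cost greater than $b$.

Choose a block $Q$ of $G[U]$ containing at most one cut vertex of $G[U]$. Bridges and isolated nodes count as blocks. Let $Q'$ be $Q$ without that cut vertex. Then $Q'$ is nonempty, and its neighbors in $K$ lie in $Q$ or in clusters.

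By Lemma 3(2), some node of $Q'$ is adjacent to a cluster. Since (O2) is unavailable, this node is in $\Delta$. Let $v$ be the first node of $Q'$ that was added to $\Delta$. Since (O3) is unavailable, $v$ is adjacent to at most $a-1$ clusters. Their total cost is at most $b-1$.

Let $B\not\ni v$ contain their costly nodes and the cut vertex of $Q$, if there is one. The set $Q\setminus\{v\}$ is connected or empty. At the time $v$ was added, $a$ attacks could infect this set and those clusters. This would confine the light root $v$ to $P_v$, contradicting its safety. The claim follows.

Each operation lowers the total number of clusters and unclustered roots, so the process stops. Before each operation, any $a-1$ or fewer clusters have total cost at most $b-1$. Hence every cluster produced has cost less than $2b$.

*Claim 2. Let $X$ be a cluster of cost $x$, and let $w\in X$. Then $X$ can be listed, starting at $w$, so that every initial segment is connected and has excess at most $(a-1)\log_2x$.*

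We use induction on the operations. The claim is clear for singletons. Otherwise, $X$ was assembled from parts, namely clusters and possibly one root.

List the part containing $w$ first. For (O3), list the connecting root next, unless it is $w$. Then list the remaining parts in order of increasing cost. List each cluster by induction, starting at $w$ or at a neighbor of a node already listed.

For (O1) and (O2), the completed parts have total excess at most $0$, so the bound is inherited. For (O3), they always have total excess at most $a-1$. This suffices for the segment ending at the connecting root, because $x\ge2$.

While we list the last cluster, or the cluster containing $w$, the completed parts have excess at most $0$. Every other cluster has cost at most $x/2$. While we list such a cluster, the excess is at most $(a-1)+(a-1)\log_2(x/2)$. This proves the claim.

Now take the at most $a-1$ clusters that stopped the process. Choose some of them whole, and an initial segment of one more, so that the total cost is exactly $b$. If the chosen set has $h$ heavy roots, then
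$$(a-1)(b-h)-h\le(a-1)\log_2(2b).$$
Thus $h\ge j^-$, and the set is a breach by Lemma 3(3).

**The lower bound on $W'$.** We modify the globe. A *tube* is a sequence of $b+1$ consecutively joined layers, each of $b+1$ nodes.

Start with a north pole of $b+1$ anchors. Attach to each anchor $a+b+1$ spokes, each a path of $b$ nodes. Link every spoke node to $a-1$ seeds of its own, and the last node of each spoke to one more. Give each seed $\tau+a-1$ leaves. Call the graph built so far $N$.

Join each seed, and also the north pole, to the first layer of its own tube. Join the last layers of all tubes to one further layer. Split the remaining nodes into stars as in Definition 5, and add their hubs to this layer.

Leaves are never safe, so they do not protect. The seeds, anchors and layers protect as in Step 1 of Appendix A, where an arm now consists of a spoke with all its seeds and their leaves.

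For a spoke node $u$, the graph $N-u$ has $a+1$ components. Each is adjacent to $u$ and has at least $\tau$ nodes. No cell crosses a tube, since that would need $b+1$ byzantine nodes. So if $u$ is immune, each cell meets at most one of these components, and one of them survives whole. Hence the spokes protect too.

Consider an infected cell with $x$ byzantine nodes, $s$ seeds and $p$ spoke nodes. Then $s+p\le x$. The cell contains at most one last node of a spoke. If $s\ge2$, it also contains the spoke neighbor of each of its seeds. In all cases $s\le(a-1)p+1$, and therefore
$$s\le(1-1/a)x+1/a.$$
Summing over at most $a$ infected cells shows that at most $j^+$ seeds are infected.

Let $M$ be the residual component of the genuine nodes of the layers. The nodes outside $M$ are of four kinds:

- infected seeds and their leaves, at most $j^+(\tau+a)$ nodes;
- other infected nonleaves and their leaves, at most $b\sigma$ nodes;
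- surviving spoke nodes, at most $b$, since each has an infected seed of its own;
- at most $a$ other leaves, which were attacked directly.

Since $j^+\le b$, the total is at most $j^+\tau+b\sigma+3ab$. The cost of protection is bounded as in Appendix A. Choosing $\kappa'$ large enough, and at least $8b$, gives both inequalities. ∎
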